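\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ba}{\bar\alpha}
\newcommand{\one}{\mathbf{1}}

\title{Doubly Exponential Exploration Time\\ of Langevin Sampling with Birth-Death Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Birth-death moves are added to Langevin sampling to balance the weights of known modes. We ask what they do to the time $T$ needed to find a new mode. For the particle system of Tan and Lu, which uses the $\chi^2$ birth-death rate and a kernel density estimate, they can make this time doubly exponential in the barrier height. We work in continuous time at inverse temperature $\beta$. For a double well with barrier $H$ and $N=e^{a\beta}$ particles, $H/3<a<H$, we prove $\log\log T\sim\beta(H-a)/2$. A single Langevin particle has $\log T\sim\beta H$. More precisely, $\log T$ is asymptotically equal to a tunnelling distance $S$, which we compute, with its constant, from the saddle point. With fewer particles, down to $N\gg\log\beta$, $\log T$ is still asymptotically at least $\min\{S,cN\}$. The cause is the contribution of each particle to its own density estimate, which disappears in the mean-field equation.
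\end{abstract}

\bigskip
\noindent\textbf{Keywords:} Markov chain Monte Carlo, birth-death, metastability, Agmon distance

\medskip
\noindent\textbf{MSC Codes:} 65C05, 65C35, 60J80, 60F10

\section{Introduction}

A sampler for a multimodal density $\pi\propto e^{-\beta U}$ has to find the modes and give each its correct weight. Langevin dynamics does both by crossing energy barriers, and a barrier of height $H$ takes time $e^{\beta H+o(\beta)}$ to cross \cite{FW,BEGK}. Birth-death Langevin sampling (BDLS) \cite{LLN} corrects the weights without crossing. It runs $N$ Langevin particles, removes them from regions that are overpopulated relative to $\pi$, and copies them in regions that are underpopulated.

Tan and Lu \cite{TL} use a version of BDLS whose rate is the ratio of a kernel density estimate to $\pi$, called the $\chi^2$ rate. They observe that it finds new modes slowly. Their explanation is that copying never enlarges the support, so exploration should be no faster than that of Langevin dynamics \cite[Section 2.4.2]{TL}. They therefore add an exploration component, adapted from \cite{TMR}, which locates modes at a higher temperature and proposes them in a Metropolis-Hastings step. Whenever no new mode is reported, that step is switched off and the particles follow BDLS alone.

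This leaves a question. \emph{How long does this particle system take to find a mode by itself? Does it at least retain the exploration speed of its Langevin part?} The mean-field equation suggests that it does. There the birth-death term is positive wherever the density is small compared with $\pi$, so it favors mass that enters an unexplored region.

The particle system does the opposite. A particle alone at $x$ is counted in its own density estimate, so it is killed at a rate of about
\[
W(x)=\frac{K(0)}{N\pi(x)},
\]
where $K$ is the kernel. On a high barrier this rate is exponentially large, and the probability of surviving a crossing is doubly exponentially small.

\paragraph{Our contribution}
Let $S$ be the distance from the initial mode to the other wells in the metric $\sqrt{W}\,|dx|$. We prove that the discovery time satisfies
\[
\log T\ \ge\ \min\{(1-o(1))S,\ cN\},\qquad\text{and}\qquad \frac{\log T}{S}\to1\quad\text{if }S=o(N),
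\]
in probability as $\beta\to\infty$ (Theorem~\ref{thm:main}). The result holds on the torus in any fixed dimension, for general smooth landscapes, and for a range of bandwidths that includes small fixed fractions of the width of a mode. If the barrier is a saddle $z$ with unstable eigenvalue $-\omega$, then $S\sim(4\varpi W(z)/\beta\omega)^{1/2}$, where $\varpi=3.14\ldots$ (Corollary~\ref{cor:saddle}). In particular, when $\beta\ll N\le e^{a\beta}$ with $a<H$, the whole ensemble crosses a double well far more slowly than one particle without birth-death.

The main difficulty is that a particle is killed according to its rate \emph{minus the ensemble average}. The average can itself be exponentially large, and it then protects a crossing particle. We have to control it over doubly exponential times, which a finite-time mean-field limit cannot do. We use a Lyapunov function for the whole ensemble and the positive definiteness of the kernel.

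\paragraph{Related works}
Lu, Lu and Nolen \cite{LLN} introduced BDLS with the logarithmic rate and proved a barrier-independent asymptotic convergence rate for its mean-field equation. In their double-well example this rate sets in after a delay logarithmic in $\beta$. The $\chi^2$ dynamics is studied in \cite{LWZ,LSW,TL}. Under a lower bound on the density ratio, \cite{LSW,TL} also obtain barrier-independent rates. These rates concern infinitely many particles. Lu, Slep\v{c}ev and Wang \cite{LSW} further quantify the effect of kernel smoothing on the logarithmic dynamics.

The closest observation we know is due to Pampel, Holbach, Hartung and Valsson \cite{PHHV}. They found that BDLS with the logarithmic rate samples barrier regions incorrectly, and they modified the rate to repair this. Their effect is a smoothing bias that persists at $N=\infty$. Ours comes from a term of order $1/N$, and the double exponential does not occur for the logarithmic rate (Proposition~\ref{prop:repair}). We are not aware of an earlier bound showing that a birth-death sampler needs more than Arrhenius time to find a mode.

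Several of our tools are classical. The metric $\sqrt W|dx|$ and the exponential weight in Lemma~\ref{lem:lower} are Agmon's \cite{Agmon}. Matching such estimates by forcing a Brownian particle along a path goes back to Carmona and Simon \cite{CS}. Exponential drift estimates of the kind used in Lemma~\ref{lem:mean} appear in \cite{Hajek}. The picture of a stable resident population sending rare lineages through a hostile region is familiar from fitness valleys in population models \cite{BCS}.

\section{The Algorithm}

\subsection*{Notations}
\begin{itemize}
\item $\Omega=\mathbb R^d/\mathbb Z^d$, the state space. The analysis in \cite{TL} is periodic as well.
\item $U\in C^\infty(\Omega)$, with $\min U=0$; $G=\|\nabla U\|_\infty$ and $C_0=\|\Delta U\|_\infty$.
\item $V=\beta U$, the potential; $\pi=e^{-V}/Z$, the target; $L=\Delta-\nabla V\cdot\nabla$, the Langevin generator.
\item $K(x)=(2\varpi h^2)^{-d/2}\sum_{n\in\mathbb Z^d}e^{-|x+n|^2/2h^2}$, the Gaussian kernel with bandwidth $h\le1$.
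\item $X=(x_1,\dots,x_N)$, the particles, and
\[
\alpha_i=\frac{1}{N\pi(x_i)}\sum_{j=1}^NK(x_i-x_j),\qquad \ba=\frac1N\sum_{i=1}^N\alpha_i,
\]
their rates and the average rate.
\end{itemize}
All limits are taken as $\beta\to\infty$ with $U$ and $d$ fixed, and inequalities are asserted for large $\beta$. Constants $C$ do not depend on $\beta$, $N$ or $h$ and may change from line to line.

\subsection{The particle system}
Between jumps, the particles independently follow $dx_i=-\nabla V(x_i)\,dt+\sqrt2\,dB_i$. Particle $i$ carries a clock of rate $|\alpha_i-\ba|$. When it rings, an index $j\ne i$ is drawn uniformly. If $\alpha_i>\ba$, particle $i$ is replaced by a copy of $j$. Otherwise $j$ is replaced by a copy of $i$. This is the continuous-time form of \cite[Algorithm 4]{TL}, with the noise and $\pi$ normalized as in the mean-field equation of that paper.

Thus $x_i$ is replaced by $x_j$ at rate
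\[
q_{ij}=\frac{(\alpha_i-\ba)_++(\ba-\alpha_j)_+}{N-1}.
\]
For fixed $\beta$, $N$ and $h$ these rates are bounded, so the process $X_t$ is well defined. We denote its generator by $\LL$.

\subsection{Basic identities}
The definition of $q_{ij}$ gives
\begin{equation}\label{eq:q}
q_{ij}-q_{ji}=\frac{\alpha_i-\alpha_j}{N-1},\qquad
q_{ij}+q_{ji}=\frac{|\alpha_i-\ba|+|\alpha_j-\ba|}{N-1},\qquad
\sum_{i\ne j}q_{ij}\le 2N\ba .
\end{equation}
Put $\nu=N/(N-1)\in(1,2]$. For $F(X)=\frac1N\sum_if(x_i)$, the first identity yields
\begin{equation}\label{eq:linear}
\LL F=\frac1N\sum_i\big[Lf(x_i)+\nu(\ba-\alpha_i)f(x_i)\big].
\end{equation}
The Fourier coefficients of $K$ are positive and $\int K=1$. Hence $0<K\le K(0)$, $K(0)\ge1$, and
\begin{equation}\label{eq:pd}
\sum_{i,j}K(x_i-x_j)u_iu_j\ge\Big(\sum_iu_i\Big)^2\qquad\text{for all }u\in\mathbb R^N.
\end{equation}
Keeping only the term $j=i$ in $\alpha_i$, or bounding every term by $K(0)$, we get
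\begin{equation}\label{eq:self}
W(x_i)\le\alpha_i\le \frac{K(0)}{\pi(x_i)},\qquad W:=\frac{K(0)}{N\pi}.
\end{equation}

\section{Theoretical Analysis}

\subsection{Main results}

\begin{assumption}[Landscape]\label{asp:U}
The global minimizers of $U$ are nondegenerate. The number $b>0$ is a regular value of $U$, and $\{U\le b\}$ is disconnected. We fix a global minimizer $x_*$, write $\Omega_0$ for the component of $\{U\le b\}$ containing it, and write $D$ for the union of the other components.
\end{assumption}

\begin{assumption}[Parameters]\label{asp:N}
The number of particles satisfies $N/\log\beta\to\infty$ and $\beta^{-1}\log N\to a\in[0,b)$. The bandwidth satisfies $\beta^{-1/2-\xi}\le h\le1$ for a fixed $\xi\in(0,1/d)$. All particles start within distance $C\beta^{-1/2}$ of $x_*$.
\end{assumption}

A mode has width of order $\beta^{-1/2}$, so the bandwidth may be smaller than, comparable to, or larger than this width. By Laplace's method, $Z\asymp\beta^{-d/2}$. Therefore
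\begin{equation}\label{eq:KZ}
\beta^{-d/2}/C\le K(0)Z\le\beta^{1-\delta},\qquad \delta:=(1-\xi d)/2>0 .
\end{equation}
Define the discovery time, the barrier height and the tunnelling distance by
\[
T=\inf\{t:\ x_i(t)\in D\text{ for some }i\},\qquad
H=\inf_\gamma\max_\gamma U,\qquad
S=\inf_\gamma\int_\gamma\sqrt W\,|dx|,
\]
where $\gamma$ ranges over Lipschitz paths from $x_*$ to $D$. Since $b$ is a regular value, $H>b$. For a double well, $b$ can be taken arbitrarily close to $H$, so every $a<H$ is covered.

The function $\log W$ is $\beta G$-Lipschitz. Hence a path from $x_*$ through a point $x$ with $U(x)\ge b$ satisfies
\begin{equation}\label{eq:through}
\int_\gamma\sqrt W\,|dx|\ge \sqrt{W(x)}/(C\beta),
\end{equation}
as one sees from its part within distance $1/\beta$ of $x$. This bounds $S$ from below. Fixed paths with $\max U$ close to $H$ bound it from above. Writing $W_b$ for the value of $W$ on $\{U=b\}$, we obtain
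\begin{equation}\label{eq:S}
S=e^{\beta(H-a)/2+o(\beta)},\qquad W_b=e^{\beta(b-a)+o(\beta)},\qquad \sqrt{W_b}=o(S).
\end{equation}

Our first lemma controls the average rate on all time intervals at once. Let
\[
R_t=\sup_{0\le s\le t}\int_s^t\big(2\ba(X_u)-\beta\big)\,du,\qquad \zeta=\inf\{t:R_t\ge18\}.
\]
Assumptions~\ref{asp:U} and~\ref{asp:N} are in force from now on.

\begin{lemma}\label{lem:mean}
There is $c>0$, depending only on $d$ and $\xi$, such that $\PP(\zeta\le e^{cN})\to0$.
\end{lemma}

Until time $\zeta$, the average rate is too small to offset the killing rate $W$ on the barrier.

\begin{lemma}\label{lem:lower}
For each $\epsilon\in(0,1)$, uniformly in $t\ge0$,
\[
\PP(T\le t\wedge\zeta)\le(1+t)\,e^{-(1-\epsilon)S+o(S)}.
\]
\end{lemma}

For a matching bound, we must show that the other particles add little to the killing rate of the one that crosses. We measure their influence by
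\[
Y(X)=\frac1N\sum_i\frac1{\pi(x_i)}.
\]
The next two lemmas say that $Y$ is usually at most $\beta^2$, and that from any such configuration a crossing has probability at least $e^{-(1+o(1))S}$.

\begin{lemma}\label{lem:Y}
For all $t\ge0$, \ $\displaystyle \E\int_0^{t\wedge\zeta}\one\{Y(X_s)>\beta^2\}\,ds\le C(1+t)\beta^{-2}$.
\end{lemma}

\begin{lemma}\label{lem:cross}
Suppose that
\begin{equation}\label{eq:h}
\beta h^2G^2\le H-a.
\end{equation}
Then $\PP_X(T\le1)\ge e^{-(1+o(1))S}$, uniformly over starting configurations $X$ with $Y(X)\le\beta^2$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asp:U} and~\ref{asp:N} hold, and let $c$ be the constant of Lemma~\ref{lem:mean}.
\begin{enumerate}
\item[(i)] For every $\epsilon\in(0,1)$, with probability tending to one,
\[
\log T\ge\min\{(1-\epsilon)S,\ cN\}.
\]
\item[(ii)] If \eqref{eq:h} holds and $S=o(N)$, then $\log T/S\to1$ in probability. In particular, under \eqref{eq:h} and for $a>H/3$,
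\[
\frac1\beta\log\log T\to\frac{H-a}{2}\qquad\text{in probability.}
\]
\end{enumerate}
\end{theorem}

If $D$ contains a global minimizer, then $\pi(D)$ stays bounded away from zero. Since $D$ holds no particle before $T$, part (i) is also a lower bound on the time needed to sample $\pi$.

The mean-field theory gives a very different picture. Once the density ratio exceeds $e^{-M}$, the mean-field equation converges at a barrier-independent rate after a delay of order $M$ \cite[Lemma 3.4 and Remark 3.6]{TL}. There is no contradiction, because $W\to0$ when $N\to\infty$ with $\beta$ and $h$ fixed. Theorem~\ref{thm:main} shows how large $N$ must be before this limit is informative. For a double well, the discovery time is doubly exponential for every $a\in(0,H)$.

\subsection{Proof of Main Theorem}
The four lemmas are proved in Appendix~\ref{app}.

\begin{proof}
(i) Apply Lemma~\ref{lem:lower} with $\epsilon/2$ in place of $\epsilon$ and with $t=e^{(1-\epsilon)S}$. It gives $T>t\wedge\zeta$ with probability tending to one. Lemma~\ref{lem:mean} completes the proof.

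(ii) The lower bound follows from (i). For the upper bound, let $p$ be the infimum of $\PP_X(T\le1)$ over $\{Y\le\beta^2\}$. By the Markov property,
\[
p\,\PP\big(T>s,\ Y(X_s)\le\beta^2\big)\le\PP(s<T\le s+1).
\]
Integrating over $s\ge0$ gives $\E\int_0^T\one\{Y(X_s)\le\beta^2\}\,ds\le1/p$. Together with Lemma~\ref{lem:Y}, this yields
\[
t\,\PP(T\wedge\zeta>t)\le\E[T\wedge\zeta\wedge t]\le\frac1p+\frac{C(1+t)}{\beta^2}.
\]
Take $t=e^{(1+\epsilon)S}$. Lemma~\ref{lem:cross} gives $pt\to\infty$, so $\PP(T\wedge\zeta>t)\to0$. Since $S=o(N)$, Lemma~\ref{lem:mean} gives $\PP(\zeta\le t)\to0$. Hence $\PP(T>t)\to0$.

Finally, $a>H/3$ means $(H-a)/2<a$. In that case \eqref{eq:S} gives both $S=o(N)$ and the stated limit.
\end{proof}

\subsection{Further discussion}

For a generic landscape, $S$ is determined by the saddle point. This gives a formula of Eyring--Kramers type for $\log T$.

\begin{corollary}\label{cor:saddle}
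Suppose that $U$ is a Morse function with exactly one critical point $z$ at level $H$. Then $\nabla^2U(z)$ has exactly one negative eigenvalue $-\omega$, and
\[
S\sim 2\sqrt{\frac{\varpi K(0)}{\beta\omega N\pi(z)}} .
\]
Under the hypotheses of Theorem~\ref{thm:main}(ii), $\log T$ has the same asymptotics in probability.
\end{corollary}

\begin{proof}
The component of $\{U\le u\}$ containing $x_*$ misses $D$ for $u<H$ and meets $D$ for $u>H$. By Morse theory, $z$ has index one and joins two components of $\{U<H\}$. One contains $x_*$ and the other meets $D$.

Take orthonormal coordinates $(s,y)\in\mathbb R\times\mathbb R^{d-1}$ at $z$, with $s$ along the unstable direction. Fix $\epsilon>0$. By Taylor's formula, we can choose a small cylinder $\{|s|\le r_1,\ |y|\le r_2\}$, with $r_1\ll r_2$, on which $U\ge H-(1+\epsilon)\omega s^2/2$ and on whose lateral side $U>H$.

For the upper bound, follow the axis of the cylinder and join its ends to $x_*$ and $D$ by fixed paths in $\{U<H\}$. These two paths contribute an exponentially smaller amount. Laplace's method on the axis gives $S\le(1+o(1))\sqrt{4\varpi W(z)/(\beta\omega)}$.

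For the lower bound, take $\eta>0$ small. The cylinder contains the only handle attached at level $H$. Hence a path from $x_*$ to $D$ in $\{U\le H+\eta\}$ crosses it from one end to the other, and its weighted length is at least
\[
\sqrt{W(z)}\int_{-r_1}^{r_1}e^{-(1+\epsilon)\beta\omega s^2/4}\,ds\sim\sqrt{\frac{4\varpi W(z)}{(1+\epsilon)\beta\omega}} .
\]
By \eqref{eq:through}, any other path has weighted length at least $e^{\beta\eta/2}\sqrt{W(z)}/(C\beta)$, which is larger. Let $\epsilon\to0$.
\end{proof}

Up to powers of $\beta$, the corollary says that $\log T$ is the square root of $e^{\beta H}/N$, the Arrhenius time divided by the number of particles.

The effect depends on two choices in \cite{TL}: the $\chi^2$ rate, and switching off the Metropolis-Hastings step. Changing either one restores a singly exponential bound.

\begin{proposition}\label{prop:repair}
After either of the following changes, $\E T\le e^{C\beta}$ from every starting configuration.
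\begin{enumerate}
\item[(a)] Each $\alpha_i$ is replaced by $\min\{\alpha_i,\beta\}$, or each is replaced by $\log\alpha_i$ as in \cite{LLN}, and $\ba$ is the average of the new rates.
\item[(b)] Each particle also makes independence Metropolis-Hastings moves at a fixed rate $\tau_2>0$, with a proposal density $\hat\rho\ge e^{-C\beta}\pi$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We now have $|\alpha_i-\ba|\le C\beta$. For the logarithmic rate this follows from \eqref{eq:self} and $\log N\le C\beta$. Use the change of measure \eqref{eq:girsanov} with $t_0=1/\beta$, along a constant-speed segment ending at the center of a fixed ball in $D$. There $k\le C\beta$ and $|v|\le C\beta$. With $\QQ$-probability tending to one, $x_1(t_0)\in D$ and the stochastic integral is at least $-\beta$. So $\PP_X(T\le1/\beta)\ge e^{-C\beta}$ for every $X$, and the Markov property gives the claim.

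(b) A particle at $x$ jumps into $D$ at rate
\[
\tau_2\int_D\min\Big\{\frac{\hat\rho(y)}{\pi(y)},\frac{\hat\rho(x)}{\pi(x)}\Big\}\,\pi(y)\,dy\ge\tau_2e^{-C\beta}\pi(D),
\]
and $\pi(D)\ge e^{-C\beta}$.
\end{proof}

The periodized Gaussian approximation at $x_*$ alone satisfies the condition in (b). So the Metropolis-Hastings step removes the double exponential even if the exploration component has found nothing.

\section{Example: a 1D double well}

Take $U(x)=\sin^2(2\varpi x)$ on $\mathbb R/\mathbb Z$, with $x_*=0$ and $b=0.9$. There are two modes of equal weight, and $H=1$, $G=2\varpi$. Let $h$ be half of the mode width $(8\varpi^2\beta)^{-1/2}$. The same ratio of bandwidth to smallest mode width is used in \cite[Example 1]{TL}. Then $K(0)Z\to4$ and $\beta h^2G^2=1/8$, so \eqref{eq:h} holds for $a\le7/8$. The two routes to $D$ have equal weighted length, and Laplace's method gives
\[
S\sim\sqrt{\frac{2e^{\beta}}{\varpi\beta N}} .
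\]
The resulting discovery times, in probability, are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Dynamics & $N$ & $\log T$ & Source\\
\hline
Langevin & $1$ & $\sim\beta$ & \cite{FW}\\
BDLS & $\lceil\beta^2\rceil$ & $\ge c\beta^2$ & Theorem~\ref{thm:main}(i)\\
BDLS & $\lceil e^{\beta/4}\rceil$ & $\ge ce^{\beta/4}$ & Theorem~\ref{thm:main}(i)\\
BDLS & $\lceil e^{\beta/2}\rceil$ & $\sim\sqrt{2/(\varpi\beta)}\;e^{\beta/4}$ & Theorem~\ref{thm:main}(ii)\\
BDLS, rates capped at $\beta$ & $\lceil e^{\beta/2}\rceil$ & $\le C\beta$ & Proposition~\ref{prop:repair}\\
\hline
\end{tabular}
\end{center}

\section{Limitations and Further Work}

\begin{itemize}
\item We determine the asymptotics of $\log T$ only when $S=o(N)$. For $N\ll S$ we prove $\log T\ge cN$ and have no matching upper bound. In that range the whole ensemble might climb the barrier together and raise $\ba$, and we do not know the cost of doing so.
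\item The results are for continuous time. With a fixed time step, one Gaussian increment can jump over the barrier, which limits the slowdown. The joint dependence on $\beta$ and the time step remains open.
\item The dimension is fixed, the rates use the normalized density $\pi$, and $h\ge\beta^{-1/2-\xi}$. A much smaller bandwidth, or a large multiplier on the rates, increases $W$. It also makes birth-death faster than Langevin relaxation inside the modes, and our proof of Lemma~\ref{lem:mean} then does not apply.
\item Proposition~\ref{prop:repair} concerns discovery only. We have not studied the sampling bias of the modified rates.
\end{itemize}

\appendix
\section{Proof of Lemmas}\label{app}

We first record how $R_t$ is used. With $I_t=\int_0^t(2\ba-\beta)\,ds$, we have $R_t=I_t-\min_{s\le t}I_s$. So $R$ is continuous and nonnegative, $R_0=0$, and $dR_t\ge(2\ba-\beta)\,dt$. Suppose that $F\ge0$ is smooth and $\LL F\le(2\ba-\beta)F+g$. It\^o's formula then gives, for every bounded stopping time $\sigma$,
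\begin{equation}\label{eq:discount}
\E\big[e^{-R_\sigma}F(X_\sigma)\big]\le F(X_0)+\E\int_0^\sigma e^{-R_s}g(X_s)\,ds .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:mean}}

\begin{proof}
Set
\[
\ell=(3+d/2)\log\beta,\qquad r=\frac\delta8\log\beta,\qquad \theta=\frac{r}{2(\ell+1)^2},\qquad A=\theta Nr .
\]
Then $4r\le\ell$ and $\theta(\ell+1)\le1/2$. The ratio $A/N$ tends to a positive constant depending only on $d$ and $\delta$, which we call $2c$.

Let $w$ be smooth, concave and nondecreasing, with $w(v)=v$ on $[0,\ell]$ and $w$ constant on $[\ell+1,\infty)$. Then $0\le w'\le1$ and $w\le\ell+1$. Define
\[
\varphi=w(V),\qquad \varphi_i=\varphi(x_i),\qquad m=\frac1N\sum_i\varphi_i,\qquad \Phi=e^{\theta Nm}.
\]

\emph{1. The diffusion part.} The global minimizers are nondegenerate, so there is $c_0>0$ with $|\nabla U|^2\ge2c_0U$ near them. Hence $|\nabla V|^2\ge2c_0\beta V$ on $\{V\le\ell\}$, and
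\[
L\varphi+\theta|\nabla\varphi|^2\le w'(V)\Big(\Delta V-\tfrac12|\nabla V|^2\Big)\le C_0\beta-c_0\beta\varphi\one\{V\le\ell\}.
\]
Let $p$ be the fraction of particles with $V>\ell$. The diffusion part of $\LL\Phi/(\theta N\Phi)$ is then at most
\[
C_0\beta-c_0\beta m+c_0\beta(\ell+1)p .
\]
Applying \eqref{eq:pd} to the indicator of these particles gives $\ba\ge Ze^{\ell}p^2\ge\beta^3p^2/C$. By Young's inequality,
\[
c_0\beta(\ell+1)p\le\ba+C(\ell+1)^2/\beta\le\ba+1 .
\]

\emph{2. The jump part.} We use $e^u-1\le u+u^2$ for $|u|\le1$, together with \eqref{eq:q} and \eqref{eq:linear}. The jump part of $\LL\Phi/\Phi$ is
\begin{align*}
\sum_{i\ne j}q_{ij}\big(e^{\theta(\varphi_j-\varphi_i)}-1\big)
&\le\theta\nu\sum_i\alpha_i(m-\varphi_i)+2\theta^2(\ell+1)^2N\ba\\
&\le\theta\nu\sum_i\alpha_i(m+r-\varphi_i).
\end{align*}
If $\varphi_i<4r$, then $V(x_i)<4r$, and \eqref{eq:self} and \eqref{eq:KZ} give $\alpha_i\le K(0)Ze^{4r}\le\beta^{1-\delta/2}$. So on $\{m\le2r\}$, for every $i$,
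\[
\alpha_i(m+r-\varphi_i)\le-r\alpha_i+\alpha_i(4r-\varphi_i)\le-r\alpha_i+4r\beta^{1-\delta/2}.
\]
Adding the two parts and putting $C_1=C_0+1$, we obtain
\begin{equation}\label{eq:drift}
\LL\Phi\le\theta N\Big(C_1\beta-c_0\beta m-\frac r2\,\ba\Big)\Phi\qquad\text{on }\{m\le2r\}.
\end{equation}

\emph{3. The ensemble stays at low energy.} Let $\sigma=\inf\{t:m(X_t)\ge2r\}$. Initially $m\le C\le r/2$. By \eqref{eq:drift}, $\LL\Phi\le0$ when $r/2\le m\le2r$, and $\LL\Phi\le C_1\beta Ne^{A/2}$ when $m\le r/2$. Dynkin's formula gives
\[
e^{2A}\,\PP(\sigma\le e^A)\le e^{A/2}\big(1+C_1\beta Ne^A\big).
\]
Since $A\asymp N\gg\log\beta$, it follows that $\PP(\sigma\le e^A)\to0$.

\emph{4. The integrated rate.} For large $\beta$ we have $\theta N(r\ba/2-C_1\beta)\ge\frac A4(2\ba-\beta)$. Fix $s\ge0$. By \eqref{eq:drift}, on $\{\sigma>s\}$ the process
\[
\Phi(X_{t\wedge\sigma})\exp\Big(\frac A4\,(I_{t\wedge\sigma}-I_s)\Big),\qquad t\ge s,
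\]
is a nonnegative supermartingale with initial value at most $e^{2A}$. As $\Phi\ge1$, the maximal inequality gives
\[
\PP\Big(\sigma>s,\ \sup_{s\le t\le\sigma}(I_t-I_s)\ge16\Big)\le e^{-2A}.
\]
Sum over the multiples $s$ of $1/\beta$ in $[0,e^A]$. The total probability is at most $(1+\beta e^A)e^{-2A}$, which tends to zero. Between consecutive grid points $I$ decreases by at most $1$, because $\ba\ge0$. So with probability tending to one, $R_t\le17$ for all $t\le e^A$. Finally, $A\ge cN$ for large $\beta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lower}}

\begin{proof}
Let $\varrho(x)$ be the distance from $x_*$ to $x$ in the metric $\sqrt W|dx|$. It is Lipschitz, with $|\nabla\varrho|\le\sqrt W$ almost everywhere. Let $\psi$ be its convolution with a standard mollifier of radius $\beta^{-2}$. On a ball of that radius, $W$ varies by a factor $1+O(1/\beta)$. Therefore
\[
|\nabla\psi|^2\le(1+C/\beta)W,\qquad|\Delta\psi|\le C\beta^2\sqrt W,\qquad|\psi-\varrho|\le\sqrt W .
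\]
Each component of $\{U\le b\}$ is a compact connected manifold with boundary, so its points can be joined inside it by paths of length at most $C$. Hence
\begin{equation}\label{eq:psi}
\psi\le C\sqrt{W_b}\quad\text{on }\Omega_0,\qquad\psi\ge S-\sqrt{W_b}\quad\text{on }D .
\end{equation}

For $f=e^{(1-\epsilon)\psi}$, the derivative bounds give
\[
Lf-Wf+\beta f\le\big(-\epsilon W+C\beta^2\sqrt W+\beta\big)f .
\]
On $\{U\ge b\}$ the right side is negative, because $W\ge W_b$ is exponentially large. On $\Omega_0$ it is at most $C\epsilon^{-1}\beta^4e^{C\sqrt{W_b}}$, which is $e^{o(S)}$ by \eqref{eq:S}.

Let $F=\frac1N\sum_if(x_i)$. By \eqref{eq:linear} and \eqref{eq:self}, as long as no particle is in $D$,
\[
\LL F\le(2\ba-\beta)F+\frac1N\sum_i(Lf-Wf+\beta f)(x_i)\le(2\ba-\beta)F+e^{o(S)} .
\]
By \eqref{eq:psi} and $\log N=o(S)$, we have $F(X_0)\le e^{o(S)}$ and $F(X_T)\ge e^{(1-\epsilon)S-o(S)}$. Apply \eqref{eq:discount} with $\sigma=t\wedge\zeta\wedge T$. Since $R_\sigma\le18$, we get
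\[
e^{-18}\,e^{(1-\epsilon)S-o(S)}\,\PP(T\le t\wedge\zeta)\le(1+t)\,e^{o(S)} .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:Y}}

\begin{proof}
Put $u_i=1/\pi(x_i)$. By the symmetry of $K$, the inequality $u_i^2+u_j^2\ge2u_iu_j$, and \eqref{eq:pd},
\[
\frac1N\sum_i\alpha_iu_i=\frac1{N^2}\sum_{i,j}K(x_i-x_j)u_i^2\ge\frac1{N^2}\sum_{i,j}K(x_i-x_j)u_iu_j\ge Y^2 .
\]
Also $L(1/\pi)=\Delta V/\pi$. With $C_1=C_0+1$, equation \eqref{eq:linear} gives
\[
\LL Y\le(C_0\beta+2\ba)Y-Y^2\le(2\ba-\beta)Y+\tfrac12C_1^2\beta^2-\tfrac12Y^2 .
\]
Apply \eqref{eq:discount} with $\sigma=t\wedge\zeta$. Since $Y(X_0)\le C$ and $0\le R\le18$ up to time $\zeta$,
\[
\E\int_0^{t\wedge\zeta}Y(X_s)^2\,ds\le C(1+\beta^2t).
\]
The claim follows from $\one\{Y>\beta^2\}\le Y^2/\beta^4$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cross}}

\begin{proof}
We may assume that no particle is in $D$. Since $Y\le\beta^2$, some particle has $1/\pi\le\beta^2$. It has $U<b$ and so lies in $\Omega_0$. Label it $1$. We force this particle across the barrier. All estimates below are uniform in the starting configuration.

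\emph{1. The path.} Take a minimizing geodesic from $x_*$ to $D$ for the metric $\sqrt W|dx|$. To bound its Euclidean length, cover $\Omega$ by at most $C\beta^d$ closed cubes $Q$ of side at most $1/\beta$. By minimality, the arc between the first and last visits to $Q$ has weighted length at most $C\beta^{-1}\max_Q\sqrt W$. Since $\max_QW\le C\min_QW$, the Euclidean length inside $Q$ is at most $C/\beta$. The total is therefore at most $C\beta^{d-1}$.

Prepend a path in $\Omega_0$ from $x_1(0)$ to $x_*$. Append a path in $D$ to the center of a ball of fixed radius contained in $D$. Both can be chosen of length at most $C$. The resulting path $\gamma$ has Euclidean length at most $C\beta^{d-1}$ and weighted length at most $S+C\sqrt{W_b}$.

Run $\gamma$ at speed $|\dot\gamma|=2\sqrt{W(\gamma)+S}$. By \eqref{eq:S}, its duration $t_0$ satisfies
\begin{equation}\label{eq:t0}
t_0\le C\beta^{d-1}S^{-1/2}=S^{-1/2+o(1)},
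\end{equation}
which is exponentially small. Using $\sqrt{W+S}\le\sqrt W+\sqrt S$, we also get
\begin{equation}\label{eq:action}
\int_0^{t_0}W(\gamma)\,dt\le\frac14\int_0^{t_0}|\dot\gamma|^2dt=\frac12\int_\gamma\sqrt{W+S}\,|dx|\le\Big(\frac12+o(1)\Big)S .
\end{equation}

\emph{2. The change of measure.} Let $\QQ$ be the law of the following system. The first particle is $x_1(t)=\gamma(t)+\sqrt2B_t$, and all jumps involving index $1$ are removed. The other particles diffuse as before and jump at the rates $q_{ij}$, $i,j\ge2$, computed from all $N$ positions. Put
\[
k=\sum_{j\ge2}(q_{1j}+q_{j1}),\qquad v=-\nabla V(x_1)-\dot\gamma .
\]
Restrict $\PP_X$ to the event that no jump involves index $1$ before $t_0$. This contributes the survival factor $\exp(-\int k\,dt)$. Girsanov's theorem for the first particle then gives
\begin{equation}\label{eq:girsanov}
\PP_X(T\le t_0)\ge\E_\QQ\Big[\one\{x_1(t_0)\in D\}\exp\Big(-\int_0^{t_0}k\,dt+\frac1{\sqrt2}\int_0^{t_0}v\cdot dB-\frac14\int_0^{t_0}|v|^2dt\Big)\Big].
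\end{equation}
This formula holds for any bounded jump rates and any Lipschitz path starting at $x_1(0)$.

Since $|\nabla V|\le\beta G$, the bound on the Euclidean length of $\gamma$ and \eqref{eq:action} give
\begin{equation}\label{eq:kinetic}
\frac14\int_0^{t_0}|v|^2dt\le\frac14\int_0^{t_0}|\dot\gamma|^2dt+C\beta^{d}+C\beta^2t_0\le\Big(\frac12+o(1)\Big)S .
\end{equation}
So the stochastic integral in \eqref{eq:girsanov} has variance $O(S)$, and it is at least $-S^{2/3}$ with $\QQ$-probability tending to one. By \eqref{eq:t0}, we also have $\sup_{t\le t_0}|B_t|\le\beta^{-2}$ with probability tending to one. On this last event,
\begin{equation}\label{eq:tube}
x_1(t_0)\in D,\qquad W(x_1(t))\le(1+o(1))\,W(\gamma(t))\quad\text{for }t\le t_0 .
\end{equation}

\emph{3. The other particles.} Let $Y'$ and $\alpha'$ be the averages of $1/\pi(x_j)$ and $\alpha_j$ over $j\ge2$. Then $Y'(0)\le2\beta^2$, and $\alpha'\le K(0)Y'$ by \eqref{eq:self}. By the first identity in \eqref{eq:q}, the drift of $Y'$ under $\QQ$ is
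\[
\frac1{N-1}\sum_{j\ge2}\frac{\Delta V(x_j)+\alpha'-\alpha_j}{\pi(x_j)}\le\big(C_0\beta+K(0)Y'\big)Y' .
\]
The large rate $\alpha_1$ has cancelled from this expression. Hence $e^{-(C_0\beta+K(0)\beta^3)t}\,Y'$ is a supermartingale until $Y'$ reaches $\beta^3$. Since $K(0)$ is at most a power of $\beta$, \eqref{eq:t0} gives
\[
\QQ\Big(\sup_{t\le t_0}Y'\ge\beta^3\Big)\le\frac2\beta\,e^{(C_0\beta+K(0)\beta^3)t_0}\to0 .
\]

\emph{4. The killing rate.} By the second identity in \eqref{eq:q} and $\ba\le\alpha_1/N+\alpha'$,
\[
k\le\alpha_1+\alpha'+2\ba\le(1+2/N)\alpha_1+3K(0)Y' .
\]
Separating the term $j=1$ in $\alpha_1$, we get
\[
\alpha_1\le W(x_1)+\Gamma Y',\qquad\Gamma:=\sup_{x,y}\frac{K(x-y)\pi(y)}{\pi(x)} .
\]
For $h\le1$ we have $K(x-y)\le CK(0)e^{-u^2/2h^2}$, where $u$ is the distance between $x$ and $y$ on the torus. Thus, by \eqref{eq:h} and \eqref{eq:S},
\[
\Gamma\le CK(0)\sup_{u\ge0}e^{\beta Gu-u^2/2h^2}=CK(0)e^{\beta^2G^2h^2/2}\le S^{1+o(1)} .
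\]
When \eqref{eq:tube} holds and $\sup_{t\le t_0}Y'<\beta^3$, the bounds \eqref{eq:t0} and \eqref{eq:action} now give
\begin{equation}\label{eq:killing}
\int_0^{t_0}k\,dt\le(1+o(1))\int_0^{t_0}W(\gamma)\,dt+S^{1/2+o(1)}\le\Big(\frac12+o(1)\Big)S .
\end{equation}

The events used in steps 2 and 3 hold together with $\QQ$-probability tending to one. Inserting \eqref{eq:kinetic} and \eqref{eq:killing} into \eqref{eq:girsanov}, and using $t_0\le1$, we obtain $\PP_X(T\le1)\ge e^{-(1+o(1))S}$.
\end{proof}

\end{document}
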